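# Hybrid quantile estimation of the leverage effect from an inaccurate first step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid quantile estimator for asymmetric power GARCH models is a linear quantile regression on a fitted volatility. We ask how much of the error in that fit reaches the estimated leverage coefficients. If the fit has root mean squared relative error $s$, the answer is $s^2$ when the process is non-stationary, but it can be $s$ when the process is stationary. A change of weights gives the rate $n^{-1/2}+s^2$ in every regime, even when the volatility dynamics beyond the latest return are unspecified. No estimator improves on this rate over that class. With a generalized quasi-likelihood first step of index $r$, asymptotic normality needs $4r/3$ innovation moments instead of $2r$, and the limit does not depend on $r$. A test for asymmetry with the same robustness is also given.

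## 1. Introduction

The GARCH model of Engle (1982) and Bollerslev (1986) treats good and bad news alike, although equity volatility usually responds more to bad news. A standard way to allow for this leverage effect is the asymmetric power GARCH (PGARCH) model of Pan et al. (2008),

$$\epsilon_t=h_t^{1/\delta}\eta_t,\qquad h_{t+1}=\omega_0+\alpha_0'Y_t+\beta_0h_t. \tag{1.1}$$

Here $Y_t=e(\epsilon_t)$ with $e(x)=|x|^\delta(\mathrm I(x>0),\mathrm I(x<0))'$, the power $\delta>0$ is known, and $\{\eta_t\}$ is i.i.d. The parameters $\omega_0$, $\alpha_0=(\alpha_{0+},\alpha_{0-})'$ and $\beta_0$ are positive. A strictly stationary solution exists exactly when

$$\gamma_0=E\log\{\alpha_0'e(\eta_t)+\beta_0\}<0 .$$

Let $T(x)=|x|^\delta\mathrm{sgn}(x)$ and $y_t=T(\epsilon_t)$, and let $b_\tau$ be the $\tau$th quantile of $T(\eta_t)$. The conditional $\tau$th quantile of $y_{t+1}$ is linear in $(1,Y_t',h_t)$. The coefficient of $Y_t$ is $\alpha_{\tau0}=b_\tau\alpha_0$, and we call its entries the leverage coefficients. The hybrid method first estimates $h_t$ and then runs this linear quantile regression. It was developed for stationary GARCH models by Zheng et al. (2018), following Xiao and Koenker (2009). Wang et al. (2019) extended it to (1.1) with either sign of $\gamma_0$. Their first step is the generalized quasi-maximum likelihood estimator (GQMLE) of Francq and Zakoïan (2013b), which has a user-chosen index $r$.

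In this theory the first step is $\sqrt n$-normal, which requires $E|\eta_t|^{2r}<\infty$, and its variance enters the final covariance matrix. Yet the simulations of Wang et al. (2019) suggest that the leverage coefficients hardly notice it. In one explosive design of their Table 3, moving from $r=2$ to $r=1$ changes the asymptotic standard deviations of the two leverage coefficients from $(0.137,0.120)$ to $(0.135,0.120)$. For the coefficient of $h_t$, the change is from $0.108$ to $0.097$. How accurate does the first step really have to be?

We answer this question in three parts. Let $s_n$ be the root mean squared relative error of the first step.

First, the effect of a general first step on the hybrid estimator of $\alpha_{\tau0}$ is of order $s_n^2$ if and only if $\gamma_0\ge0$. So non-stationarity is an advantage here: it makes the hybrid estimator a debiased estimator.

Second, a change of weights gives the same property in every regime, and in a much larger model. The reweighted estimator has error $O_p(n^{-1/2}+s_n^2)$. When $s_n=o_p(n^{-1/4})$, it is asymptotically equivalent to the estimator that knows the volatility. The GQMLE meets this condition under $E|\eta_t|^{4r/3}<\infty$, including at $\gamma_0=0$.

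Third, the rate $n^{-1/2}+s_n^2$ is optimal in the larger model. Near every PGARCH process with suitable innovations, including Gaussian ones when $\delta=2$, we construct two statistically indistinguishable processes whose leverage coefficients differ by order $s_n^2$.

Insensitivity to a first step is known as Neyman orthogonality. The underlying idea of partialling out is due to Robinson (1988); see Chernozhukov et al. (2018) for its general use, and Lee (2003) and Belloni et al. (2019) for quantile regression. Lower bounds in terms of first-step accuracy alone were introduced by Balakrishnan et al. (2023). Our third result is a dynamic counterpart of the Gaussian barrier of Mackey et al. (2018) and Jin et al. (2025) for i.i.d. partially linear regression. The construction here must also control an error that feeds back through the volatility recursion. That hidden volatility shocks can imitate ARCH effects is familiar from Shephard (1994).

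Section 2 describes the estimators, and Section 3 gives their asymptotic properties. Section 4 treats the asymmetry test and the cost of robustness. Section 5 concludes, and all proofs are in the Appendix.

Throughout, $\mathcal R_+=(0,\infty)$, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_p$ is the $L^p$ norm, and $c,C$ are generic positive constants. We write $\psi_\tau(x)=\tau-\mathrm I(x<0)$ and $\rho_\tau(x)=x\psi_\tau(x)$. Model (1.1) starts from fixed initial values, so that $h_1\ge\omega_0$. When $\gamma_0<0$, $h_t$ merges almost surely with the stationary solution, and population moments refer to that solution.

## 2. Hybrid quantile estimation with a general first step

Let $\{\mathcal F_t\}$ be a filtration, possibly larger than that of the returns. Suppose that $\eta_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. We observe $\epsilon_1,\dots,\epsilon_{n+1}$ from

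$$\epsilon_t=h_t^{1/\delta}\eta_t,\qquad h_{t+1}=\alpha_0'Y_t+g_t, \tag{2.1}$$

where $h_t$ and $g_t$ are positive and $\mathcal F_{t-1}$-measurable. Thus $g_t$ is the value that $h_{t+1}$ would take if the return at time $t$ were zero.

Model (1.1) is the case $g_t=\omega_0+\beta_0h_t$. Model (2.1) also covers PGARCH models of any order with positive coefficients. It covers $g_t=\omega_t+\beta_th_t$ as well, where the predictable coefficients $\omega_t,\beta_t$ may contain breaks, covariates or unobserved shocks.

*Step 1* (Estimation of the volatility). Obtain positive estimates $\tilde h_t,\tilde g_t$ for $t\le n+1$, and a working value $\tilde\vartheta=(\tilde\alpha',\tilde\beta)'\in\mathcal R_+^3$.

*Step 2* (Weighted quantile regression). Compute any

$$(\hat\alpha_\tau,\hat c_1,\hat c_2)\in\operatorname*{argmin}_{\alpha\in\mathbb R^2,\ c_1\in\mathbb R,\ c_2\in\mathcal C}\ \sum_{t=1}^nw_t\,\rho_\tau\big(y_{t+1}-\alpha'Y_t-c_1\tilde h_t-c_2\tilde g_t\big). \tag{2.2}$$

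Here $\mathcal C$ is a closed interval, possibly data-dependent, with $b_\tau\in\mathcal C\subset[-B,B]$ for a constant $B$. We compare the *original* and the *reweighted* estimators, which use respectively

$$w_t^O=\frac1{\tilde h_{t+1}},\qquad w_t^R=\frac{\tilde h_{t+1}}{(\tilde\alpha'Y_t+\tilde\beta\tilde h_t)^2}. \tag{2.3}$$

The leading example of Step 1 is the GQMLE. For $\theta=(\omega,\vartheta')'=(\omega,\alpha',\beta)'$, let $h_{t+1}(\theta)=\omega+\alpha'Y_t+\beta h_t(\theta)$, with fixed initial values at $t=0$. The GQMLE $\tilde\theta=(\tilde\omega,\tilde\vartheta')'$ minimizes

$$\sum_{t=1}^{n+1}\Big\{\frac r\delta\log h_t(\theta)+\frac{|\epsilon_t|^r}{h_t(\theta)^{r/\delta}}\Big\}$$

over a compact set $\Theta\subset\mathcal R_+^4$. We then take $\tilde h_t=h_t(\tilde\theta)$ and $\tilde g_t=\tilde\omega+\tilde\beta\tilde h_t$.

In this case (2.2) is a regression on $(1,Y_t',\tilde h_t)$ with a bounded intercept. With $w_t^O$ it is the estimator of Wang et al. (2019), except that we leave the three slopes unconstrained. The new weight is simply $w_t^R=\tilde h_{t+1}/(\tilde h_{t+1}-\tilde\omega)^2$.

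## 3. Asymptotic properties of the estimators

We measure the first-step error by

$$s_n^2=\frac1n\sum_{t=1}^{n+1}\big\{\log^2(\tilde h_t/h_t)+\log^2(\tilde g_t/g_t)\big\}.$$

**Assumption 3.1.**

(i) $\alpha_0\in\mathcal R_+^2$, and $\lambda_t=g_t/h_t$ lies in a fixed interval $[\underline\lambda,\bar\lambda]\subset\mathcal R_+$.

(ii) $P(\eta_t>0)>0$ and $P(\eta_t<0)>0$.

(iii) $b_\tau\ne0$, and $P\{T(\eta_t)\le b_\tau+x\}=\tau+f_\tau x+O(x^2)$ as $x\to0$, with $f_\tau>0$.

**Assumption 3.2.**

(i) $s_n=o_p(1)$ and $\max_t\{|\log(\tilde h_t/h_t)|+|\log(\tilde g_t/g_t)|\}=O_p(1)$.

(ii) There are $N_n$ sequences $\{(h_t^{(j)},g_t^{(j)})\}$ of positive $\mathcal F_{t-1}$-measurable variables, with $\log N_n=o(n^{1/4})$, such that with probability tending to one
$$\min_j\max_t\{|\log(\tilde h_t/h_t^{(j)})|+|\log(\tilde g_t/g_t^{(j)})|\}\le1/n .$$

(iii) $\tilde\vartheta=\vartheta_*+O_p(n^{-1/4}+s_n)$ for some fixed $\vartheta_*=(\alpha_*',\beta_*)'\in\mathcal R_+^3$.

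Assumption 3.1 involves no moments, mixing or stationarity. Part (iii) holds if the density of $T(\eta_t)$ is positive and differentiable at $b_\tau\neq0$. In model (2.1) the process may change with $n$, provided that $\delta$, the law of $\eta_t$ and the bounds on $\lambda_t$ stay fixed and $\alpha_0$ converges in $\mathcal R_+^2$.

Assumption 3.2(ii) limits overfitting. It holds with $N_n=1$ for every real-time forecasting rule, however complicated, and it also admits full-sample parametric fits. In part (iii), $\vartheta_*$ need not be a true parameter, and a constant $\tilde\vartheta$ is allowed.

Put $e_t=e(\eta_t)$, $A_t=h_{t+1}/h_t=\alpha_0'e_t+\lambda_t$ and $a_t=\alpha_*'e_t+\beta_*$. Define

$$\mu=\frac{E(e_t/a_t^2)}{E(1/a_t^2)},\qquad V=E\Big[\frac{(e_t-\mu)(e_t-\mu)'}{a_t^2}\Big],\qquad Z_t=\frac{A_t(e_t-\mu)}{a_t^2}.$$

The vectors $Z_t$ are bounded, and $V$ is positive definite.

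**Theorem 3.1.** *Suppose that model (2.1) and Assumptions 3.1–3.2 hold, and use the weights $w_t^R$.*

*(i) We have*

$$\hat\alpha_\tau-\alpha_{\tau0}=\frac{V^{-1}}{nf_\tau}\sum_{t=1}^nZ_t\,\psi_\tau\{T(\eta_{t+1})-b_\tau\}+O_p(s_n^2+n^{-1/4}s_n)+o_p(n^{-1/2}). \tag{3.1}$$

*In particular, $\hat\alpha_\tau-\alpha_{\tau0}=O_p(n^{-1/2}+s_n^2)$.*

*(ii) If $s_n=o_p(n^{-1/4})$ and $n^{-1}\sum_tZ_tZ_t'\to_pS$ for a constant matrix $S$, then*

$$\sqrt n(\hat\alpha_\tau-\alpha_{\tau0})\to_dN(0,\Sigma),\qquad \Sigma=\frac{\tau-\tau^2}{f_\tau^2}V^{-1}SV^{-1}. \tag{3.2}$$

The next theorem determines when the original weights have the same property. Write $\theta_0=(\omega_0,\vartheta_0')'$ for the parameter of (1.1).

**Theorem 3.2.** *Suppose that model (1.1) and Assumption 3.1 hold, with $E|\eta_t|^\iota<\infty$ for some $\iota>0$. Use the weights $w_t^O$, and set $\vartheta_*=\vartheta_0$.*

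*(i) [Explosive and boundary cases] Let $\gamma_0\ge0$. For every first step satisfying Assumption 3.2(i)–(ii), the conclusions of Theorem 3.1 hold, with $S=V$.*

*(ii) [Stationary case] Let $\gamma_0<0$, and let $\mathcal C$ be fixed with $b_\tau$ in its interior. Let $s\to0$ with $ns^2/\log n\to\infty$. There is a first step satisfying Assumption 3.2, with $N_n=1$, $\tilde g_t=\omega_0+\beta_0\tilde h_t$ and $s_n=O(s)$, such that $(\hat\alpha_\tau-\alpha_{\tau0})/s$ converges in probability to a nonzero vector.*

**Remark 1.** The error in $(\tilde h_t,\tilde g_t)$ belongs to the past, whereas $Y_t=h_te_t$ carries the fresh shock $e_t$. The linearized regression with weights $w_t^O$ weighs this shock by $A_t^{-2}$, which ties it to the past through $\lambda_t=\beta_0+\omega_0/h_t$. Non-stationarity removes the tie, because $\omega_0/h_t$ becomes negligible. The weights $w_t^R$ remove it directly, by replacing $A_t^{-2}$ with $a_t^{-2}$.

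We now verify the assumptions for the GQMLE.

**Theorem 3.3.** *Suppose that model (1.1) and Assumption 3.1 hold, with $\theta_0\in\Theta$, $E|\eta_t|^r=1$ and $E|\eta_t|^{4r/3}<\infty$. Set $\vartheta_*=\vartheta_0$, and assume one of the following.*

*(i) [Stationary case] $\gamma_0<0$, and $\beta<1$ on $\Theta$.*

*(ii) [Explosive case] $\gamma_0>0$ and $P(\eta_t=0)=0$.*

*(iii) [Boundary case] $\gamma_0=0$, $P(\eta_t=0)=0$, and $\beta<\|1/a_t\|_p^{-1}$ on $\Theta$ for some $p>1$.*

*Then the GQMLE satisfies Assumption 3.2 with $s_n=o_p(n^{-1/4})$. Consequently, (3.2) holds for the reweighted estimator in all three cases, and for the original estimator in cases (ii) and (iii).*

**Remark 2.** For the leverage coefficients, this improves Theorem 3.1 of Wang et al. (2019) in three ways.

First, the required moment drops from $2r$ to $4r/3$. A Gaussian first step may now be used with Student $t_3$ innovations, although the Gaussian estimator is then not $\sqrt n$-consistent even for stationary GARCH (Hall and Yao, 2003).

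Second, $\alpha_{\tau0}$ and the leading term of (3.1) are unchanged when $\eta_t$ is rescaled. Estimators based on two admissible values of $r$ therefore differ by $o_p(n^{-1/2})$, so there is no optimal $r$ to search for.

Third, the boundary case does not use their Assumption 3.3, which is Assumption A2 of Francq and Zakoïan (2013a). Tao et al. (2024) report simulation evidence against a condition of this form.

Finally, the term $s_n^2$ cannot be avoided by any method.

**Theorem 3.4.** *Fix $\theta_0\in\mathcal R_+^4$ and $k=(k_+,k_-)'\in\mathcal R_+^2$. Let $\eta_t$ have density proportional to $\exp\{-k'e(x)\}$, and let $b_\tau\neq0$. Take as first step $\tilde\vartheta=\vartheta_0$ and*

$$\tilde g_t=\omega_0+\beta_0\tilde h_t,\qquad\tilde h_{t+1}=\alpha_0'Y_t+\tilde g_t,$$

*with a fixed $\tilde h_1\ge\omega_0$. Let $n^{-1/2}\le s\le n^{-c}$ for some $c>0$.*

*(i) For large $n$ there are two processes of the form (2.1), with coefficients $\alpha_0$ and $\alpha_0-s^2k$, that satisfy Assumptions 3.1–3.2 with $Es_n^2\le Cs^2$. The total variation distance between their laws of $(\epsilon_1,\dots,\epsilon_{n+1})$ is $O(n^{-2})$.*

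*(ii) No estimator of the leverage coefficients has error $o_p(n^{-1/2}+s^2)$ along every sequence of processes (2.1) satisfying Assumptions 3.1–3.2 and $Es_n^2=O(s^2)$. If $k_+\ne k_-$, the same is true of their difference.*

**Remark 3.** The bound holds for every sign of $\gamma_0$, and with the innovation law known. The innovations are two-piece normal for $\delta=2$ and asymmetric Laplace for $\delta=1$. Both processes contain unobserved volatility shocks, so the bound concerns model (2.1) and not the parametric model (1.1). It is a worst-case statement, and it does not exclude faster rates under other innovation laws.

## 4. Asymmetry test and efficiency

### 4.1. Testing for asymmetry

Consider $H_0:\alpha_{0+}=\alpha_{0-}$ in model (2.1), and use the weights $w_t^R$. Let $\hat\mu$ and $\hat V$ be the sample versions of $\mu$ and $V$, computed with $Y_t/\tilde h_t$ in place of $e_t$ and $\tilde\vartheta$ in place of $\vartheta_*$. Let $\hat S$ be the sample second moment matrix of $w_t^R(Y_t-\hat\mu\tilde h_t)$. Following Powell (1991), put

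$$\hat f_\tau=\frac1{2n\varkappa}\sum_{t=1}^n\mathrm I\big(|y_{t+1}-\hat\alpha_\tau'Y_t-\hat c_1\tilde h_t-\hat c_2\tilde g_t|\le\varkappa\tilde h_{t+1}\big),\qquad\varkappa=n^{-1/5}.$$

Substitution in (3.2) gives $\hat\Sigma$. The test statistic is

$$\hat L_\tau=\frac{\sqrt n(\hat\alpha_{\tau+}-\hat\alpha_{\tau-})}{\{(1,-1)\hat\Sigma(1,-1)'\}^{1/2}}.$$

**Corollary 4.1.** *Under the conditions of Theorem 3.1(ii), $\hat\Sigma\to_p\Sigma$. If also $\sqrt n(\alpha_{0+}-\alpha_{0-})\to d$, then*

$$\hat L_\tau\to_dN\big(b_\tau d\,\{(1,-1)\Sigma(1,-1)'\}^{-1/2},\,1\big).$$

The test needs neither a model for $g_t$ nor the sampling distribution of the first step. Its requirement on $s_n$ cannot be weakened to a slower order. Indeed, take $\alpha_{0+}=\alpha_{0-}$ and $k_+\ne k_-$ in Theorem 3.4(i). Then no test has asymptotic power above its size against an asymmetry of $s^2|k_+-k_-|$.

### 4.2. The cost of robustness

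In the stationary model (1.1), let $\Omega=E(x_tx_t')$ with $x_t=(Y_t',1,h_t)'/h_{t+1}$. Let $\Sigma^{or}$ be the leading $2\times2$ block of $(\tau-\tau^2)f_\tau^{-2}\Omega^{-1}$. This is the asymptotic variance for the infeasible regression that uses the true volatility and the efficient weights $1/h_{t+1}$.

**Corollary 4.2.** *Suppose that the conditions of Theorem 3.3 hold.*

*(i) If $\gamma_0<0$, then $\Sigma\le\dfrac{(1+\beta_0^2)^2}{4\beta_0^2}\,\Sigma^{or}$.*

*(ii) Let $\gamma_0>0$, $\alpha_{0+}=\alpha_{0-}$ and $E|\eta_t|^{2r}<\infty$, with $\theta_0$ interior to $\Theta$. The asymptotic variance of $\tilde\alpha_+-\tilde\alpha_-$, divided by that of $(\hat\alpha_{\tau+}-\hat\alpha_{\tau-})/b_\tau$, equals*

$$\Big\{1-E\Big(\frac{\beta_0}{a_t}\Big)^2\Big\}\,\frac{\delta^2(E|\eta_t|^{2r}-1)}{r^2}\,\frac{b_\tau^2f_\tau^2}{\tau-\tau^2}.$$

At $\beta_0=0.9$, part (i) shows that reweighting and not knowing the volatility together cost less than 1.2% in variance. The first factor in part (ii) is small for persistent volatility. This helps to explain why the quantile-based asymmetry test of Wang et al. (2019) has less power than their GQMLE-based test: it uses only the immediate impact of a shock, and this is also the source of its robustness.

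## 5. Conclusion

The hybrid estimator of the leverage coefficients is insensitive to a general first step exactly when the PGARCH process is non-stationary. The weights $w_t^R$ extend this property to every regime and to unspecified volatility dynamics, and the resulting rate is optimal. These results concern $\alpha_{\tau0}$ with known $\delta$. They do not assert that the fitted conditional quantile is insensitive to the first step.

## Appendix: Proofs

Write $b=b_\tau$, $f=f_\tau$ and $U_t=T(\eta_t)-b$. For a sequence $\{x_t\}$, put $\langle x\rangle=n^{-1}\sum_{t=1}^nx_t$ and $|x|_n^2=\langle\|x\|^2\rangle$. Let

$$\ell=\log(nN_n)/n=o(n^{-3/4}),\qquad\nu_n=s_n+\sqrt\ell .$$

By Assumption 3.1(iii), uniformly in $x\in\mathbb R$,

$$P(U_t<x)=\tau+fx+O(x^2),\qquad P(U_t\le x)=\tau+fx+O(x^2). \tag{A.1}$$

The support of $\eta_t$ is infinite and meets both open half-lines. Hence $1$ and the two entries of $e_t$ are linearly independent. Both $A_t$ and $a_t$ lie between constant multiples of $1+\|e_t\|$.

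We use six lemmas. Lemmas A.1–A.4 concern Step 2, Lemma A.5 controls the intercept without stationarity, and Lemma A.6 supplies the coupling for the lower bound.

**Lemma A.1.** *Consider at most $N_nn^C$ uniformly bounded sequences $\{X_t\}$ adapted to some filtration. Let $E_-X_t$ denote the conditional expectation given the preceding $\sigma$-field. With probability tending to one, all of them satisfy*

$$\|\langle X-E_-X\rangle\|\le C\big\{(\ell\,\langle E_-\|X\|^2\rangle)^{1/2}+\ell\big\}.$$

*Proof.* Argue coordinatewise. For martingale differences bounded by $c$, Freedman's (1975) inequality bounds by $2\exp\{-x^2/(2v+2cx)\}$ the probability that their sum exceeds $x$ in modulus while their conditional variances sum to at most $v$. Apply it with $v=2^in\ell$ for $0\le i\le C\log n$, and with $x=C(vn\ell)^{1/2}$ for a large $C$. A union bound finishes the proof. $\square$

**Lemma A.2.** *Consider at most $N_nn^C$ uniformly bounded pairs $(\Delta,\{m_t\})$, where $\Delta\in\mathbb R^2$ is nonrandom and $m_t$ is $\mathcal F_{t-1}$-measurable. With probability tending to one, for every pair within uniform distance $C/n$ of one of these, $u_t=(\Delta'e_t+m_t)/A_t$ satisfies*

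$$\|\Delta\|^2+|m|_n^2\le C(|u|_n^2+\ell), \tag{A.2}$$

$$\|\langle Zu\rangle-V\Delta\|\le C(\sqrt\ell\,|u|_n+\ell). \tag{A.3}$$

*Proof.* Since $1/n=O(\ell)$, it suffices to treat the listed pairs. The matrix $E\{(e_t',1)'(e_t',1)/a_t^2\}$ is positive definite, so $E(u_t^2|\mathcal F_{t-1})\ge c(\|\Delta\|^2+m_t^2)$. As $u_t^4\le Cu_t^2$, Lemma A.1 with $X_t=u_t^2$ gives (A.2).

Next, $E\{(e_t-\mu)/a_t^2\}=0$, and therefore

$$E(Z_tu_t\mid\mathcal F_{t-1})=E\Big\{\frac{(e_t-\mu)(\Delta'e_t+m_t)}{a_t^2}\,\Big|\,\mathcal F_{t-1}\Big\}=V\Delta ,$$

whatever $m_t$ is. Also $\|Z_tu_t\|^2\le C(\|\Delta\|^2+m_t^2)$. Lemma A.1 and (A.2) now give (A.3). $\square$

For the regression (2.2), set

$$\Delta=\alpha-b\alpha_0,\quad m_t=\frac{c_1\tilde h_t+c_2\tilde g_t-bg_t}{h_t},\quad u_t=\frac{\Delta'e_t+m_t}{A_t},\quad p_t=\frac{\tilde h_t}{h_t},\quad W_t=w_th_{t+1}.$$

The objective is then $\sum_tW_t\rho_\tau(U_{t+1}-u_t)$, where

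$$W_t^O=1/p_{t+1},\qquad W_t^R=p_{t+1}A_t^2/(\tilde\alpha'e_t+\tilde\beta p_t)^2. \tag{A.4}$$

Hats denote values at the minimizer.

To prove statements in probability, we may work on the event that the maximum in Assumption 3.2(i) is at most a fixed $K$. For $w_t^R$, we may also suppose that $\tilde\vartheta$ lies in a fixed compact neighbourhood of $\vartheta_*$ in $\mathcal R_+^3$. Truncate $h_t^{(j)}/h_t$ and $g_t^{(j)}/g_t$ to $[e^{-K},e^K]$, which preserves measurability and the approximation. Let

$$\mathcal D=\{\|\Delta\|\le1,\ |c_1|\le2Be^{2K}\bar\lambda+1,\ |c_2|\le B\}.$$

A *candidate* consists of one of the $N_n$ sequences, a point of a $1/n$-grid for $\tilde\vartheta$, and a point of a $1/n$-grid of $\mathcal D$. There are at most $N_nn^C$ candidates. For each of them, $m_t$ and $p_t$ are $\mathcal F_{t-1}$-measurable, while $u_t$ and $W_t$ are $\mathcal F_t$-measurable. All four are bounded, and $W_t\ge c$. Passing from the actual first step and any point of $\mathcal D$ to a nearest candidate changes them by $O(1/n)$, uniformly in $t$.

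**Lemma A.3.** *For either choice of weights, $\|\hat\Delta\|+|\hat m|_n+|\hat u|_n=O_p(\nu_n)$. On the event above, the minimizer lies in $\mathcal D$ except with probability $o(1)$.*

*Proof.* Let $X_t=W_t\{\rho_\tau(U_{t+1}-u_t)-\rho_\tau(U_{t+1})\}$, so that $|X_t|\le C|u_t|$. For a candidate,

$$E(X_t|\mathcal F_t)=W_t\int_0^{u_t}\{P(U_1\le x)-\tau\}\,dx\in[cu_t^2,Cu_t^2],$$

by (A.1), monotonicity and the boundedness of $u_t$. Lemma A.1 gives, uniformly on $\mathcal D$,

$$c|u|_n^2-C\ell\le\langle X\rangle\le C(|u|_n^2+\ell).$$

The feasible point $(\Delta,c_1,c_2)=(0,0,b)$ has $|u|_n\le Cs_n$. So every minimizer over the feasible part of $\mathcal D$ has $|u|_n\le C\nu_n$. By (A.2), it also has $\|\Delta\|+|m|_n\le C\nu_n$.

The definition of $m_t$ gives $e^{-K}|c_1|\le|m|_n+2Be^K\bar\lambda$. Hence, with probability tending to one, no such minimizer attains the bounds on $\Delta$ or $c_1$ in $\mathcal D$. By convexity, these minimizers are exactly the minimizers of (2.2). $\square$

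**Lemma A.4.** *Let $\tilde Z_t=w_t(Y_t-\pi_0\tilde h_t-\pi_1\tilde g_t)$ for fixed $\pi_0,\pi_1\in\mathbb R^2$. Suppose that $\pi_1=0$, or that $\hat c_2$ is interior to $\mathcal C$ with probability tending to one. Let $\bar Z_t$ be bounded and $\mathcal F_t$-measurable, and put $q_n=|\tilde Z-\bar Z|_n$. Then*

$$f\langle\bar Z\hat u\rangle=\frac1n\sum_{t=1}^n\bar Z_t\psi_\tau(U_{t+1})+O_p(\nu_n^2+\nu_nq_n+\ell^{2/3}).$$

*Proof.* The vectors $\tilde Z_t=W_t(e_t-\pi_0p_t-\pi_1\tilde g_t/h_t)/A_t$ are bounded. The subgradient condition for (2.2) gives

$$\Big\|\sum_t\tilde Z_t\psi_\tau(U_{t+1}-\hat u_t)\Big\|\le C\sum_t\mathrm I(U_{t+1}=\hat u_t).$$

Mark the values at a nearest candidate by $\circ$. Then

$$\Big\|\frac1n\sum_t\tilde Z_t^\circ\psi_\tau(U_{t+1}-u_t^\circ)\Big\|\le\frac Cn+\frac Cn\sum_t\mathrm I(|U_{t+1}-u_t^\circ|\le C/n). \tag{A.5}$$

For each fixed candidate, (A.1) bounds the conditional mean of the indicator by $C\{1/n+(u_t^\circ)^2\}$. Lemma A.1 holds for all candidates at once, so by Lemma A.3 the right side of (A.5) is $O_p(\nu_n^2)$.

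Now take $X_t=\tilde Z_t^\circ\psi_\tau(U_{t+1}-u_t^\circ)-\bar Z_t\psi_\tau(U_{t+1})$. For each fixed candidate,

$$E(X_t|\mathcal F_t)=-f\tilde Z_t^\circ u_t^\circ+O\{(u_t^\circ)^2\},\qquad E(\|X_t\|^2|\mathcal F_t)\le C\big(|u_t^\circ|+\|\tilde Z_t^\circ-\bar Z_t\|^2\big).$$

Lemma A.1 and the Cauchy–Schwarz inequality yield

$$\langle X\rangle=-f\langle\bar Z\hat u\rangle+O_p\big(\nu_n^2+\nu_nq_n+\sqrt{\ell\nu_n}\big).$$

Young's inequality gives $\sqrt{\ell\nu_n}\le\nu_n^2+\ell^{2/3}$. Combining this with (A.5) completes the proof. $\square$

**Lemma A.5.** *In model (1.1), suppose that $\gamma_0\ge0$ and $E|\eta_t|^\iota<\infty$ for some $\iota>0$. Then $\sum_{t\le n+1}E(1/h_t)=O(\sqrt n)$, and hence $|1/h|_n=O_p(n^{-1/4})$.*

*Proof.* Take $\vartheta_*=\vartheta_0$, so that $h_{t+1}=\omega_0+a_th_t$, and let $\Xi_t=\sum_{i=1}^t\log a_i$. Since $x\le-\log(1-x)$,

$$\sum_{t=1}^n\frac{\omega_0}{h_{t+1}}\le\sum_{t=1}^n\log\frac{h_{t+1}}{a_th_t}=\log\Big(1+\frac{\omega_0}{h_1}\sum_{t=1}^ne^{-\Xi_t}\Big)\le\log(1+n)+\max_{t\le n}|\Xi_t-t\gamma_0|.$$

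The variable $\log a_t$ has finite variance, so Doob's inequality gives the first claim. The second follows from $h_t\ge\omega_0$. $\square$

**Lemma A.6.** *Let $\eta$ have density $f_\eta\propto\exp\{-k'e(\cdot)\}$, and fix an integer $M\ge1$. For small $\sigma>0$ there are Markov kernels $\mathcal K_\sigma(x,\cdot)$, measurable in $(\sigma,x)$, with the following property.*

*Let $x$ be $N(0,\sigma^2)$ conditioned on $|x|\le1/2$, let $D\sim\mathcal K_\sigma(x,\cdot)$, and let $\eta$ be independent of $(x,D)$. Put $z=(1+x)^{1/\delta}\eta$ and $\Gamma=k'e(z)$. Then the law of $(z,D-\sigma\Gamma/2)$ is within total variation distance $C\sigma^M$ of the product of the law of $z$ and $N(0,1/2)$.*

*Proof.* Let $\varphi$ and $\varphi_0$ be the $N(0,1)$ and $N(0,1/2)$ densities. Put $\Lambda=\log(1/\sigma)$ and $w=x/\{\sigma(1+x)\}$, so that $1/(1+x)=1-\sigma w$. Up to a factor $1+O(\sigma^M)$, the density of $(w,z)$ on its support is

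$$\varphi(w)H(w)e^{\sigma w\Gamma}f_\eta(z),\qquad H(w)=(1-\sigma w)^{1/\delta-2}\exp\Big[-\frac{w^2}2\{(1-\sigma w)^{-2}-1\}\Big].$$

Expand $H$ in powers of $\sigma$. For $|w|\le2\Lambda$,

$$H(w)=P(w)+O(\sigma^{M+1}\Lambda^{3M+3}),\qquad P=1+\sum_{j=1}^M\sigma^jP_j,$$

where the $P_j$ are fixed polynomials.

Let $\xi$ be standard normal. The map $Q\mapsto EQ\{(w+\xi)/2\}$ preserves the degree of a polynomial, so it is a bijection on polynomials. Let $Q=1+\sum_j\sigma^jQ_j$ be the preimage of $P$. Then

$$\int\varphi_0(w-d)Q(w-d)\varphi_0(d)\,\mathrm dd=\varphi(w)\,EQ\{(w+\xi)/2\}=\varphi(w)P(w).$$

Define $\mathcal K_\sigma(x,\cdot)$ to have density in $d$ proportional to $\varphi_0(w-d)|Q(w-d)|\varphi_0(d)$. For small $\sigma$, $Q>0$ on $[-3\Lambda,3\Lambda]$. So for $|w|\le2\Lambda$ the normalizing constant is $\varphi(w)\{P(w)+O(\sigma^M)\}$, and $P\to1$ uniformly on this range.

It follows that, on $\{|u+d|\le2\Lambda\}$, the density of $(w-D,D,z)$ at $(u,d,z)$ is $\{1+O(\sigma^M)\}q(u,d,z)$, where

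$$q(u,d,z)=\big[\varphi_0(u)|Q(u)|e^{\sigma u\Gamma}\big]\,\big[\varphi_0(d)e^{\sigma d\Gamma}\big]\,f_\eta(z).$$

We have $\Gamma\le\frac32k'e(\eta)$, and $k'e(\eta)$ has a gamma law. Hence the true law gives mass $O(e^{-c\Lambda^2})$ to $\{|u+d|>2\Lambda\}\cup\{\Gamma>\Lambda^2\}$. Since $\sigma\Lambda^2\le1$, the measure with density $q\,\mathrm I(\Gamma\le\Lambda^2)$ also gives mass $O(e^{-c\Lambda^2})$ to $\{|u+d|>2\Lambda\}$.

The true law is therefore within $O(\sigma^M)$ of the normalization of this measure. Under that normalization, the conditional law of $D$ given $z$ is exactly $N(\sigma\Gamma/2,1/2)$. The two marginal laws of $z$ also differ by $O(\sigma^M)$, which proves the lemma. $\square$

**Proof of Theorem 3.1.** Apply Lemma A.4 with $\pi_0=\mu$, $\pi_1=0$ and $\bar Z_t=Z_t$. Since $\tilde Z_t=W_t(e_t-\mu p_t)/A_t$,

$$q_n\le C\big(s_n+|W-A^2/a^2|_n\big). \tag{A.6}$$

By (A.4) and Assumption 3.2(iii), $q_n=O_p(s_n+n^{-1/4})$. By (A.3) and Lemma A.3, $\langle Z\hat u\rangle=V\hat\Delta+O_p(\nu_n^2)$. The total remainder is thus

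$$O_p\big(s_n^2+n^{-1/4}s_n+n^{-1/4}\sqrt\ell+\ell^{2/3}\big).$$

The last two terms are $o(n^{-1/2})$, which proves (3.1). The summands in (3.1) are bounded martingale differences with conditional variances $(\tau-\tau^2)Z_tZ_t'$. This gives the rate in (i), and the martingale central limit theorem gives (ii). $\square$

**Proof of Theorem 3.2.** (i) Here $A_t/a_t=1+\omega_0/(a_th_t)$. By (A.4), (A.6) and Lemma A.5, we again have $q_n=O_p(s_n+n^{-1/4})$, so the preceding proof applies. Lemma A.5 and the law of large numbers give $\langle ZZ'\rangle\to_pV$.

(ii) Because $h_{t+1}=\omega_0+a_th_t$ with $a_t$ independent of $h_t$, the stationary law of $\lambda_t=\beta_0+\omega_0/h_t$ has infinite support. Choose $\pi_0,\pi_1$ so that

$$\bar Z_t=(e_t-\pi_0-\pi_1\lambda_t)/A_t$$

is orthogonal in $L^2$ to $1/A_t$ and $\lambda_t/A_t$. The matrix $E(\bar Z_t\bar Z_t')$ is positive definite, since $e_t$ is independent of $\lambda_t$. For $\lambda>0$, let

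$$G_j(\lambda)=E(\alpha_0'e_t+\lambda)^{-j},\qquad\chi(\lambda)=\frac{G_1(\lambda)}{G_2(\lambda)}-\lambda-\alpha_0'(\pi_0+\pi_1\lambda).$$

Then

$$E(\alpha_0'\bar Z_t/A_t\mid\lambda_t)=G_2(\lambda_t)\chi(\lambda_t). \tag{A.7}$$

We claim that $\chi(\lambda_t)$ is not almost surely zero. Otherwise the analytic function $\chi$ vanishes on an infinite compact subset of $\mathcal R_+$, and hence everywhere. Then $G_1/G_2$ is affine. Since $\lambda^jG_j(\lambda)\to1$ as $\lambda\to\infty$, its slope is one. Using $G_1'=-G_2$, we obtain $G_1(\lambda)=1/(\lambda+\lambda_*)$ for some constant $\lambda_*$, and so $G_2=G_1^2$. This forces $\alpha_0'e_t$ to be constant, a contradiction.

Take $\tilde h_t=h_t\{1+s\chi(\lambda_t)\}$, $\tilde g_t=\omega_0+\beta_0\tilde h_t$ and $\tilde\vartheta=\vartheta_0$. Then $\nu_n=O(s)$, and

$$\hat m_t=\hat c_1+(\hat c_2-b)\lambda_t+(\hat c_1+\hat c_2\beta_0)\,s\chi(\lambda_t).$$

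Since $\lambda_t$ is non-degenerate, Lemma A.3 shows that $\hat\Delta$, $\hat c_1$ and $\hat c_2-b$ are $O_p(s)$. Thus Lemma A.4 applies, with $q_n=O(s)$, and gives $\langle\bar Z\hat u\rangle=o_p(s)$.

On the other hand, the ergodic theorem and the choice of $\pi_0,\pi_1$ give

$$\langle\bar Z\hat u\rangle=E(\bar Z_t\bar Z_t')\hat\Delta+b\beta_0s\,E\{\bar Z_t\chi(\lambda_t)/A_t\}+o_p(s).$$

By (A.7), $\alpha_0'E\{\bar Z_t\chi(\lambda_t)/A_t\}=E\{G_2(\lambda_t)\chi^2(\lambda_t)\}>0$. Hence $\hat\Delta/s$ has a nonzero limit. $\square$

**Proof of Theorem 3.3.** Sums in this proof run over $t\le n+1$.

*Consistency.* The series $\mathrm{sgn}(\epsilon_t)|\epsilon_t|^{r/2}$ follows (1.1) with power $2\delta/r$, with the same $h_t$, and with innovations of unit second moment. Its Gaussian quasi-maximum likelihood estimator is $\tilde\theta$.

We use the consistency part of Theorem 3.1 in Francq and Zakoïan (2013a). It assumes that the innovations have unit second moment, a non-degenerate square, and at least three support points, not all on one half-line. It states that $\tilde\theta\to_p\theta_0$ under condition (i), and that $\tilde\vartheta\to_p\vartheta_0$ under condition (ii) or (iii). Its assumptions hold here.

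*Bounds on the filter.* Write $h_t(\theta)=\sum_{j=0}^{t-1}\beta^jz_{t-j}(\theta)$, where $z_1(\theta)=h_1(\theta)$ and $z_i(\theta)=\omega+\alpha'Y_{i-1}$ for $i\ge2$. Similarly, $h_t=\sum_{j=0}^{t-1}\beta_0^jz_{t-j}$, with $z_1=h_1$ and $z_i=z_i(\theta_0)$ for $i\ge2$. On compact subsets of $\mathcal R_+^4$, the affine functions $z_i(\theta)/z_i$ are bounded above and away from zero, and have bounded gradients. Moreover,

$$\beta_0^jz_{t-j}/h_t\le\beta_0^jh_{t-j}/h_t\le\Pi_{tj}:=\prod_{i=1}^j(\beta_0/a_{t-i}).$$

Let $\kappa=r/\delta+10$, and choose $\varsigma>1$ with $\varsigma^2\|\beta_0/a_t\|_{7\kappa}<1$. Take a compact box $\mathcal B\subset\mathcal R_+^4$ that contains $\{\theta\in\Theta:\varsigma^{-1}\le\beta/\beta_0\le\varsigma\}$ and obeys the same bounds on $\beta$. Then $P(\tilde\theta\in\mathcal B)\to1$. Put

$$H_t=\sum_{j<t}\varsigma^{2j}\Pi_{tj},\qquad H_t^*=\sum_{j<t}\varsigma^{2j}\Pi_{tj}/h_{t-j}.$$

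We have $\sup_t\|H_t\|_{7\kappa}<\infty$. On $\mathcal B$, the ratio $h_t(\theta)/h_t$ and its derivatives up to order five are at most $CH_t$. Derivatives that involve $\omega$ are at most $CH_t^*$. Jensen's inequality with the probability weights $\beta_0^jz_{t-j}/h_t$ also gives $h_t/h_t(\theta)\le CH_t$.

Let $R_t(\theta)=\{h_t/h_t(\theta)\}^{r/\delta}$. By these bounds, its derivatives up to order five are at most $CH_t^\kappa$ in modulus, and those that involve $\omega$ are at most $CH_t^\kappa H_t^*$.

*The stochastic term.* Let $\zeta_t=|\eta_t|^r-1$. We claim that

$$\sup_{\mathcal B}\Big\|\sum_t\zeta_t\,\partial_\theta R_t\Big\|=o_p(n^{3/4}),\qquad\text{and}\qquad\sup_{\mathcal B}\Big|\sum_t\zeta_t\,\partial_\omega R_t\Big|=o_p(n^{1/2})\ \text{ if }\gamma_0\ge0. \tag{A.8}$$

For a smooth function $G$ on a box, $\sup|G|\le C\sum_I\int|\partial_IG|$, where $I$ runs over the subsets of the four coordinates. It is therefore enough to bound $L^1$ norms of the differentiated sums, uniformly in $\theta$. We use the inequality $E|\sum X_t|^{4/3}\le2\sum E|X_t|^{4/3}$ for martingale differences (von Bahr and Esseen, 1965).

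Split $\zeta_t$ into a bounded centred part and a centred part with $L^{4/3}$ norm at most $\varepsilon$. This gives the bound $C_\varepsilon n^{1/2}+C\varepsilon n^{3/4}$, which proves the first claim.

For the second claim, note that $\Pi_{tj}$ is independent of $h_{t-j}$. Minkowski's and Jensen's inequalities and Lemma A.5 give $\sum_tE(H_t^*)^{5/3}\le C\sum_tEh_t^{-5/3}=O(\sqrt n)$. By Hölder's inequality,

$$\sum_tE(H_t^\kappa H_t^*)^{4/3}\le\Big\{\sum_tE(H_t^*)^{5/3}\Big\}^{4/5}\Big\{\sum_tEH_t^{20\kappa/3}\Big\}^{1/5}=O(n^{3/5}).$$

The relevant $L^1$ norms are thus $O(n^{9/20})$, and (A.8) follows.

*The rate.* Let $\phi(x)=x^{-r/\delta}-1+(r/\delta)\log x$ and $\Phi_n=\sum_t\phi(p_t)$. Up to terms free of $\theta$, the GQMLE criterion is $\sum_t[\phi\{h_t(\theta)/h_t\}+\zeta_tR_t(\theta)]$. Since $|h_t(\theta_0)/h_t-1|\le C\Pi_{t,t-1}$, we have $\sum_t\phi\{h_t(\theta_0)/h_t\}=O_p(1)$. Comparing the criterion at $\tilde\theta$ and $\theta_0$, and using (A.8), we get

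$$\Phi_n\le\begin{cases}O_p(1)+o_p(n^{3/4})\|\tilde\theta-\theta_0\|,&\gamma_0<0,\\ o_p(n^{1/2})+o_p(n^{3/4})\|\tilde\vartheta-\vartheta_0\|,&\gamma_0\ge0.\end{cases} \tag{A.9}$$

Now put $\Delta=\tilde\alpha-\alpha_0$ and $m_t=\tilde\beta-\beta_0+(\tilde\omega-\omega_0)/h_t$. Subtracting the two volatility recursions gives

$$u_t:=(\Delta'e_t+m_t)/A_t=(p_{t+1}-1)-\tilde\beta(p_t-1)/A_t .$$

As $u_t$ is bounded and $\phi(x)\ge c\min\{(x-1)^2,1\}$, we have $u_t^2\le C\{\phi(p_t)+\phi(p_{t+1})\}$. Apply (A.2) to a $1/n$-grid of $\mathcal B$. With probability tending to one,

$$n(\|\Delta\|^2+|m|_n^2)\le C(\Phi_n+\log n). \tag{A.10}$$

If $\gamma_0<0$, then $1/h_t$ is non-degenerate, so the left side is at least $cn\|\tilde\theta-\theta_0\|^2$ with probability tending to one. If $\gamma_0\ge0$, Lemma A.5 shows that it is at least $cn\|\tilde\vartheta-\vartheta_0\|^2-O_p(\sqrt n)$. In either case, (A.9) and (A.10) give

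$$\tilde\vartheta-\vartheta_0=O_p(n^{-1/4}),\qquad\Phi_n=o_p(\sqrt n),\qquad|m|_n=o_p(n^{-1/4}).$$

*Verification of Assumption 3.2.* The gradients of $\log h_t(\theta)$ on $\mathcal B$ are bounded by $C\max_tH_t^2=O_p(n^{2/(7\kappa)})=o_p(n^{1/4})$. Also, $h_t(\omega,\vartheta_0)/h_t$ is bounded above and away from zero. Hence $\max_t|\log p_t|=O_p(1)$, and the same follows for $\tilde g_t/g_t$.

Consequently, $\sum_t\log^2p_t=O_p(\Phi_n)$. Since $(\tilde g_t-g_t)/h_t=m_t+\tilde\beta(p_t-1)$, we conclude that $s_n=o_p(n^{-1/4})$. A grid of mesh $n^{-2}$ in $\mathcal B$ verifies Assumption 3.2(ii), with $\log N_n=O(\log n)$.

Finally, $\langle ZZ'\rangle$ converges, by the ergodic theorem if $\gamma_0<0$ and by Lemma A.5 otherwise. Theorems 3.1 and 3.2(i) complete the proof. $\square$

**Proof of Theorem 3.4.** (i) *Construction.* Define

$$x_t=h_t/\tilde h_t-1,\qquad\Gamma_t=k'Y_t/\tilde h_t,\qquad\tilde A_t=\tilde h_{t+1}/\tilde h_t\in[\beta_0,C(1+\Gamma_t)].$$

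Set

$$\sigma_1=s,\qquad v_t^2=s^2+2s^4/\sigma_t^2,\qquad\sigma_{t+1}=v_t/\tilde A_t .$$

Both $\sigma_t$ and $v_t$ are functions of $\epsilon_1,\dots,\epsilon_{t-1}$. With $\tilde A_0=1$ we have $\sigma_t\ge s/\tilde A_{t-1}$, so

$$v_t^2\le s^2(1+2\tilde A_{t-1}^2),\qquad\sigma_{t+1}\le v_t/\beta_0. \tag{A.11}$$

Let $\xi_0,\xi_1,\dots$ be i.i.d. standard normal. In both processes, let $x_1$ be $s\xi_0$ truncated to $[-1/2,1/2]$, and let $g_t=\tilde g_t+\tilde h_tG_t$. Write $[\,\cdot\,]$ for truncation to $[-\beta_0/2,\beta_0/2]$.

- Process 0 has coefficient $\alpha_0$ and $G_t=[v_t\xi_t]$. Thus $x_{t+1}=G_t/\tilde A_t$.
- Process 1 has coefficient $\alpha_0-s^2k$ and $G_t=[s\xi_t+2s^2D_t/\sigma_t]$, where $D_t\sim\mathcal K_{\sigma_t}(x_t,\cdot)$. Thus $x_{t+1}=(G_t-s^2\Gamma_t)/\tilde A_t$.

The kernel is that of Lemma A.6, with $M$ so large that $(s\log^2n)^M=O(n^{-3})$. Put $D_t=0$ if $\sigma_t$ is too large for the lemma.

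The draws of $D_t$ use independent uniform variables. These and the $\xi_t$ are independent of $\{\eta_t\}$ and are included in $\mathcal F_0$, so $g_t$ is $\mathcal F_{t-1}$-measurable. For large $n$, $s^2k\le\alpha_0/2$ entrywise, and then $g_t/\tilde g_t$ and $h_t/\tilde h_t$ lie in $[1/2,3/2]$. This gives Assumption 3.1 and the uniform bound in Assumption 3.2(i). Assumption 3.2(ii)–(iii) holds with $N_n=1$ and $\vartheta_*=\vartheta_0$.

*Total variation.* Call a quantity negligible if it is $O(n^{-3})$ uniformly in $t\le n+2$. Since $\Gamma_t\le\frac32k'e_t$, all the $\Gamma_t$ are at most $\log^2n$ outside an event of negligible probability. By (A.11), $\sigma_t$ and $v_t$ are then at most $Cs\log^2n$.

In each process, $\mathcal S_t=(\epsilon_1,\dots,\epsilon_{t-1},x_t)$ is a Markov chain. Let $d_t$ be the total variation distance between its two laws, so that $d_1=0$. Under process 0, up to a negligible change of law, $x_t$ given $\epsilon_1,\dots,\epsilon_{t-1}$ is $N(0,\sigma_t^2)$ conditioned on $|x_t|\le1/2$.

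Apply each of the two transitions to this law, at first without truncating $G_t$. Both give the same law to $(\epsilon_1,\dots,\epsilon_t)$. They give, respectively,

$$\tilde A_tx_{t+1}=v_t\xi_t\qquad\text{and}\qquad\tilde A_tx_{t+1}=s\xi_t+\frac{2s^2}{\sigma_t}\Big(D_t-\frac{\sigma_t\Gamma_t}2\Big).$$

Given $\epsilon_1,\dots,\epsilon_t$, the first variable is $N(0,v_t^2)$. By Lemma A.6 with $z=\epsilon_t/\tilde h_t^{1/\delta}$, so is the second, up to a negligible change in the joint law.

The untruncated $G_t$ equals $\tilde A_tx_{t+1}$ or $\tilde A_tx_{t+1}+s^2\Gamma_t$. Truncation therefore has negligible probability in both transitions. A Markov kernel does not increase total variation, so $d_{t+1}\le d_t+O(n^{-3})$. Hence $\max_{t\le n+2}d_t=O(n^{-2})$.

*First-step error.* We have $s_n^2\le Cn^{-1}\sum_t(x_t^2+G_t^2)$ and $|x_{t+1}|\le(|G_t|+s^2\Gamma_t)/\beta_0$. Under process 0, (A.11) gives $EG_t^2\le Cs^2$. Under process 1, $G_t^2=\min\{(\tilde A_tx_{t+1}+s^2\Gamma_t)^2,\beta_0^2\}$ is a bounded function of $\mathcal S_{t+1}$. The mean of this function under process 0 is at most $Cs^2$, so its mean under process 1 is at most $Cs^2+O(n^{-2})$. Thus $Es_n^2\le Cs^2$ under both processes.

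(ii) Part (i) excludes an error of order $o_p(s^2)$. For the term $n^{-1/2}$, take $h_1=\tilde h_1$ and $g_t=\tilde g_t$, with coefficients $\alpha_0$ and $\alpha_0+n^{-1/2}k$. The two conditional volatilities have ratio $1+x$ with $|x|\le Cn^{-1/2}$, so $s_n=O(s)$. Each observation contributes

$$\delta^{-1}\{\log(1+x)+(1+x)^{-1}-1\}=O(1/n)$$

to the Kullback–Leibler divergence. The divergence is therefore bounded, and no test separates the two processes with both error probabilities tending to zero.

For each $n$, use whichever pair has the larger separation. Both separations are multiples of $k$, which also gives the statement about the difference. $\square$

**Proof of Corollary 4.1.** On the event used for Lemma A.3, the summands of $\hat\mu$, $\hat V$ and $\hat S$ are bounded. They are Lipschitz in $(p_t,p_{t+1},\tilde\vartheta,\hat\mu)$, uniformly in $e_t$. So these three estimators are consistent.

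The indicator in $\hat f_\tau$ is $\mathrm I(|U_{t+1}-\hat u_t|\le\varkappa p_{t+1})$. It lies between the candidate indicators $\mathrm I(|U_{t+1}-u_t^\circ|\le\varkappa p_{t+1}^\circ\pm C/n)$. By (A.1), these have conditional means $2f\varkappa p_{t+1}^\circ+O\{\varkappa^2+(u_t^\circ)^2\}$. Lemmas A.1 and A.3 give

$$\hat f_\tau-f=O_p\big(s_n+\varkappa+\nu_n^2/\varkappa+\sqrt{\ell/\varkappa}\big)=o_p(1).$$

Since $A_t/a_t\ge c$, we have $S\ge c^2V>0$. The limit of $\hat L_\tau$ now follows from (3.2). $\square$

**Proof of Corollary 4.2.** (i) Under stationarity $h_t\ge\omega_0/(1-\beta_0)$, so $\lambda_t\in[\beta_0,1]$. Hence $W=A_t^2/a_t^2$ lies in $[1,M]$, where $M=\beta_0^{-2}$.

Let $G=E(Wx_tx_t')$. The vector $(e_t-\mu)/a_t$ is orthogonal to $1/a_t$ and to $1/(a_th_t)$. By partitioned inversion, the first two entries of $G^{-1}Wx_t$ are $V^{-1}Z_t$. Thus $V^{-1}SV^{-1}$ is the leading block of $G^{-1}E(W^2x_tx_t')G^{-1}$.

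We finish with the usual argument for the Kantorovich inequality. From $W^2\le(1+M)W-M$,

$$G^{-1}E(W^2x_tx_t')G^{-1}\le(1+M)G^{-1}-MG^{-1}\Omega G^{-1}\le\frac{(1+M)^2}{4M}\Omega^{-1},$$

where the last step is a completion of the square.

(ii) Now let $x_t=(e_t',1)'/a_t$ and $\Omega=E(x_tx_t')$. The leading $2\times2$ block of $\Omega^{-1}$ is $V^{-1}$. Let $d_t$ be the stationary solution of $d_{t+1}=x_t+(\beta_0/a_t)d_t$, and put $J=E(d_td_t')$. By Lemma A.3(ii) of Wang et al. (2019), $\sqrt n(\tilde\vartheta-\vartheta_0)$ is asymptotically normal with variance $\delta^2r^{-2}(E|\eta_t|^{2r}-1)J^{-1}$.

Put $\bar d=Ed_t$, $m=E(\beta_0/a_t)^2$ and $\mathsf B=I+\beta_0\bar d\,(0,0,1)$. The matrix $\mathsf B$ is invertible because $\bar d$ has positive entries. We can write $d_{t+1}=\mathsf Bx_t+(\beta_0/a_t)(d_t-\bar d)$, and the two terms are orthogonal. Hence

$$\mathsf B\Omega\mathsf B'=(1-m)J+m\bar d\bar d'.$$

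The recursion gives $(\alpha_0',0)d_t=1$, so $J^{-1}\bar d=(\alpha_0',0)'$. For $\mathbf v=(1,-1,0)'$, we therefore have $\bar d'J^{-1}\mathbf v=0$, and also $\mathsf B\mathbf v=\mathbf v$. It follows that $\mathbf v'J^{-1}\mathbf v=(1-m)\mathbf v'\Omega^{-1}\mathbf v$. Comparison with (3.2), where $S=V$, gives the stated ratio. $\square$
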